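# Which Robustness Regions Admit Empirical Risk Minimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust empirical risk minimization (RERM) can fail on VC classes. Bhattacharjee et al. (2023) showed that it succeeds with tolerance on regular classes, at a cost governed by the ambient dimension $d$ and the diameter $D$ of the robustness regions. We ask what each individual family of regions costs. For every family, with or without tolerance, we determine up to absolute constants the worst-case sample complexity of properly learning classes of VC dimension $v$, and we show that RERM attains it. The answer is $\Theta((\kappa+\log\frac1\delta)/\epsilon^2)$, where $\kappa$ is the largest $m$ such that some $m$ regions each have at least $2^{m/v}-1$ points outside the enlargements of the others. For regular classes, an analogous formula is tight within a factor $O(\log d)$ once $v\gtrsim\log d$. We deduce a necessary and sufficient condition on the regions for RERM to learn every VC class, or every regular one. We also find that the known factor $d\log(D/\gamma)$ is optimal for large Euclidean balls, while for $\ell_1$ balls it can drop to $\tilde\Theta(\sqrt d)$.

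## 1. Introduction

A robust classifier must label an input $x$ correctly throughout a prescribed region $U_x$. The most direct way to find one is *robust empirical risk minimization* (RERM), which returns a member of the hypothesis class with the fewest robust errors on the sample. Montasser et al. (2019) found regions on which this method, and every other proper learner, fails for a class of VC dimension one. Improper learners, on the other hand, are now known to achieve the classical VC rates against all regions (Montasser, 2026; Hanneke and Shaeiri, 2026).

Bhattacharjee et al. (2023) rescued RERM with two assumptions. The learner has *tolerance* $\gamma$: it is judged on $U$ but competes with the best loss on the $\gamma$-neighborhoods $U^\gamma$. The class is *regular*: each point lies in a ball of radius $\alpha$ on which the classifier is constant. Taking $\alpha=\gamma$, they proved that $O(vd\log(\frac{dD}{\epsilon\gamma\delta})/\epsilon^2)$ samples suffice, and they asked for necessary conditions in both the tolerant and the original model.

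Their bound sees nothing of the regions except their diameter. Yet the regions describe the adversary, who is usually known before a class is chosen. We therefore fix the regions and let the class vary: *given $U$, how many samples does RERM need on the worst class of VC dimension $v$, and can any proper learner do better?* Write $N_{\rm RERM}$ and $N_{\rm prop}$ for these two worst-case sample complexities.

The size of the regions does not decide the matter, since nested regions are harmless however large they are. What counts is how much a region can have to itself. Among finitely many regions, call a point of $U_x$ *private* if it lies in none of the other enlarged regions $U^\gamma_{x'}$. Let $\kappa_0(v)$ be the largest $m$, possibly infinite, such that some $m$ regions each have at least $2^{m/v}-1$ private points.

**Theorem 1 (Optimality of RERM for Every Family of Regions).** *Let $U$ be any family of regions, $\gamma\ge0$ and $v\ge1$. Over classes of VC dimension at most $v$, both $N_{\rm RERM}$ and $N_{\rm prop}$ equal*
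$$\Theta\left(\frac{\kappa_0(v)+\log\frac1\delta}{\epsilon^2}\right).$$

The constants are absolute, and $\gamma=0$ is the original robust model. A regular classifier cannot err at an isolated point, so for regular classes we replace private points by private balls of radius $\alpha$. Counting these by their fractional packing number gives a parameter $\kappa_\alpha(v)$ (Definition 7).

**Theorem 2 (Regular Classes).** *Let $U$ be any family of regions and $0<\alpha\le\gamma/4$. Over $\alpha$-regular classes of VC dimension at most $v$,*
$$N_{\rm RERM}=O\left(\frac{\kappa_\alpha(v)+\log\frac1\delta}{\epsilon^2}\right).$$
*If $\kappa_\alpha(v)\ge6dv$, then $N_{\rm prop}$ has a matching lower bound. Whenever $v\ge\log_2(4d+4)$, that lower bound holds with $\kappa_\alpha(v)/\log(2d)$ in place of $\kappa_\alpha(v)$.*

These results identify the regions on which RERM always works. In effect, the construction of Montasser et al. (2019) is the only obstruction. Below, a ball of radius $0$ is a point and every class is $0$-regular.

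**Corollary 3 (When RERM Succeeds).** *Fix $U$ and $0\le\alpha\le\gamma/4$. The following are equivalent.*

1. *There is a $t$ such that, among any $t$ regions, one does not have $t$ pairwise disjoint private balls of radius $\alpha$.*
2. *RERM learns every $\alpha$-regular class of VC dimension at most $v$, for every $v$, from $C(v+\log\frac1\delta)/\epsilon^2$ samples, where $C=C(U,\alpha,\gamma)$.*
3. *RERM learns every $\alpha$-regular class of VC dimension at most one.*
4. *The $\alpha$-regular classes of VC dimension at most one are properly learnable with a common sample bound.*

Finally, we evaluate the parameter for the standard adversaries.

**Theorem 4 ($\ell_p$ Balls).** *Let $U_x$ be the $\ell_p$ ball of radius $r$ about $x$, where $1\le p\le\infty$. Let $0<\alpha\le\gamma/4$ and $\rho=d^{1/2-1/p}\,r/\alpha$. Over $\alpha$-regular classes of VC dimension at most $v$:*

- *If $\rho\ge200$, both $N_{\rm RERM}$ and $N_{\rm prop}$ are $\Theta((vd\log\rho+\log\frac1\delta)/\epsilon^2)$.*
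- *If $1/d\le\rho\le200$ and $v\ge\log_2(4d+4)$, both are within a factor $O(\log(2d))$ of $(vd\rho+\log\frac1\delta)/\epsilon^2$.*

Thus the product of $v$, $d$ and the logarithm in the bound of Bhattacharjee et al. is unavoidable for Euclidean balls. For other norms the diameter can be misleading. When $r$, $\alpha$ and $\gamma$ are comparable and $p\le2$, the true dependence on dimension is $\tilde\Theta(d^{3/2-1/p})$, which is $\tilde\Theta(\sqrt d)$ for $\ell_1$.

Our results concern the worst class for a given $U$, and a particular class may be much easier. We leave open the logarithmic gap in Theorem 2 and the exact behavior when $\alpha\gg\gamma$.

## 2. Related Work

Earlier bounds on RERM for general VC classes measure one region at a time. Attias et al. (2019) treat regions of at most $k$ points, at a cost of $v\log k$. Tolerance was introduced by Ashtiani et al. (2023). Bhattacharjee et al. (2023) use it together with regularity to reduce bounded regions to finite ones, and Raman et al. (2023) give a version of that argument in terms of covering numbers. Ashtiani et al. (2025) show that tolerance alone does not permit proper learning, and they recover a bound of order $vd$ by smoothing the output of RERM. To our knowledge, no earlier work gives matching bounds for every family of regions. The characterization of Montasser et al. (2022) concerns improper learning.

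Our hard classes are products of the construction of Montasser et al. (2019). Cohen et al. (2024) prove a related $v\log k$ lower bound for strategic classification. Private points are familiar from irredundant sets in graphs (Cockayne et al., 1978) and from the star number (Hanneke and Yang, 2015). The random split in Lemma 12 is in the spirit of the sampling lemma of Gärtner and Welzl (2001).

With tolerance, the loss is a partial concept in the sense of Alon et al. (2021). Optimal-rate results for such classes were recently obtained by Alon et al. (2026) and Zou (2026). We prove the form we need as Proposition 13 and claim no priority for it.

## 3. Preliminaries

Let $U=\{U_x:x\in\mathbb R^d\}$ be a family of nonempty subsets of $\mathbb R^d$. For $\gamma>0$, let $U_x^\gamma$ be the set of points at Euclidean distance at most $\gamma$ from $U_x$, and put $U^0=U$. For $h:\mathbb R^d\to\{\pm1\}$, the loss $\ell_U(h,(x,y))$ is $1$ if $h\ne y$ somewhere on $U_x$, and $0$ otherwise. Its averages over a distribution and a sample are $\ell_U(h,\mathcal D)$ and $\ell_U(h,S)$.

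An *$\alpha$-ball* is a closed Euclidean ball of radius $\alpha$. Throughout, $0\le\alpha\le\gamma/4$, the parameters $\epsilon,\delta$ are below a small absolute constant, and implied constants are absolute. We make the usual measurability assumptions.

### 3.1 Tolerant learning

**Definition 5.** A class $\mathcal H$ is **$\alpha$-regular** if, for each $h\in\mathcal H$, every point belongs to an $\alpha$-ball on which $h$ is constant.

**Definition 6.** The **sample complexity** of a learner is the least sample size from which on, for every $\mathcal D$, its output $\hat h$ satisfies
$$\ell_U(\hat h,\mathcal D)\le\inf_{h\in\mathcal H}\ell_{U^\gamma}(h,\mathcal D)+\epsilon$$
with probability at least $1-\delta$. The learner is **proper** if $\hat h\in\mathcal H$. **RERM** outputs a minimizer of $\ell_{U^\gamma}(h,S)$ over $\mathcal H$, with ties broken adversarially.

We let $N_{\rm RERM}$ be the supremum of the sample complexity of RERM over $\alpha$-regular classes of VC dimension at most $v$. We define $N_{\rm prop}$ likewise, using the best proper learner for each class. Clearly $N_{\rm prop}\le N_{\rm RERM}$.

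Increasing $\alpha$ or $\gamma$ can only decrease $N_{\rm prop}$. Hence the setting $\alpha=\gamma$ lies between the settings $(\gamma/4,\gamma)$ and $(\gamma,4\gamma)$ treated here. In Theorem 4 these differ only by a factor of four in $\rho$.

### 3.2 Irredundance

The *capacity* $\operatorname{cap}(\mathcal B)$ of a family of $\alpha$-balls is its fractional packing number. This is the supremum of $\sum_Bw_B$ over finitely supported weights $w_B\ge0$ with $\sum_{B\ni z}w_B\le1$ for every point $z$. A nonempty family has capacity at least one. For $\alpha=0$, capacity is cardinality.

**Definition 7.** Let $A\subset\mathbb R^d$ be finite. An $\alpha$-ball is **private** to $x\in A$ if it meets $U_x$ and misses $U^\gamma_{x'}$ for all $x'\in A\setminus\{x\}$. We call $A$ **$v$-irredundant** if the private balls of each $x\in A$ have capacity at least $2^{|A|/v}-1$. The **irredundance** $\kappa_\alpha(v)$ is the supremum of the sizes of such sets.

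For example, $U_x=\{x\}$ gives $\kappa_0(v)=v$. Suppose instead that each $U_x$ is the union of at most $q$ points and one set from each of $k$ fixed chains under inclusion. Among more than $k$ regions, one has at most $q$ private points, so $\kappa_0(v)\le\max\{k,v\log_2(1+q)\}$.

**Lemma 8.**

1. *If $t$ points pierce all balls of $\mathcal B$, then $\operatorname{cap}(\mathcal B)\le t$.*
2. *If $\mathcal B$ has at most $t$ pairwise disjoint members, then $\operatorname{cap}(\mathcal B)\le5^dt$.*
3. *For integers $1\le v'\le v$, we have $\kappa_\alpha(v')\ge\max\{1,\frac{v'}{2v}\kappa_\alpha(v)\}$.*

*Proof.* For (1), sum the constraints at the $t$ points. For (2), every center is within $2\alpha$ of a center from a maximal disjoint subfamily. A ball of radius $2\alpha$ has an $\alpha$-net of size at most $5^d$, and these nets pierce $\mathcal B$.

For (3), singletons are $v'$-irredundant. Deleting elements of $A$ preserves the private balls of the rest. So if $A$ is $v$-irredundant, its subsets of size $\lfloor|A|v'/v\rfloor$ are $v'$-irredundant. ∎

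By part (1), regions of diameter at most $D$ have $\kappa_\alpha(v)=O(vd\log(2+D/\alpha))$. Theorem 2 therefore contains the sample bound of Bhattacharjee et al.

## 4. Proper Learning on Irredundant Regions

We will embed ordinary classification on $n$ points into robust learning on $2n$ regions. Each hypothesis makes its errors on private balls that few other hypotheses use, which keeps the VC dimension small. We begin by selecting the balls.

**Lemma 9.** *Suppose $\operatorname{cap}(\mathcal B)\ge q>0$, and let $M\ge1$ be an integer with $M^2\le q+1$. There is a list of $M$ balls from $\mathcal B$, possibly with repetitions, covering no point more than $2d+2$ times. If $\alpha=0$ or $q+1\ge64^d$, the balls can be taken pairwise disjoint.*

*Proof.* The case $M=1$ is trivial, so let $M\ge2$. Then $q>M^2/2$. Normalizing a fractional packing gives a distribution on $\mathcal B$ that covers each point with probability at most $2/M^2$. Draw $M$ balls independently.

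Suppose $2d+3$ of them intersect, and let $z$ be the point of least norm in their intersection. Apply Helly's theorem to these balls and the convex set $\{y:\|y\|<\|z\|\}$. It shows that $z$ is already the point of least norm in the intersection of between $1$ and $d$ of the balls. At least $d+3$ further balls contain $z$. By independence and a union bound, this happens with probability at most
$$M^d\binom M{d+3}\left(\frac2{M^2}\right)^{d+3}\le\frac{2^{d+3}}{M^3(d+3)!}<1.$$

If $\alpha=0$, there are at least $q\ge M$ distinct points to choose from. If $q+1\ge64^d$, Lemma 8 gives at least $q/5^d\ge\frac{63}{64}(\frac85)^d\sqrt{q+1}\ge M$ disjoint balls. ∎

**Lemma 10.** *Let $A=\{x_{j,y}:j\in[n],\,y\in\{\pm1\}\}$ have $2n$ elements, with $n\le bv$. Suppose each element has a list of $2^{b-1}$ private balls covering no point more than $w$ times. Then there is an $\alpha$-regular class $\{h_\tau:\tau\in\{\pm1\}^n\}$ of VC dimension at most $v\lfloor\log_2(2w)\rfloor$ such that*
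$$\ell_U(h_\tau,(x_{j,y},-1))=\ell_{U^\gamma}(h_\tau,(x_{j,y},-1))=\mathbf 1[\tau_j\ne y].\tag{1}$$

*Proof.* Split $[n]$ into at most $v$ blocks of size at most $b$. For $j$ in a block $I$, assign distinct entries of the list of $x_{j,y}$ to the sign patterns on $I\setminus\{j\}$. Given $\tau$, select for each $j$ the entry assigned to $\tau|_{I\setminus\{j\}}$ in the list of $x_{j,-\tau_j}$. Let $h_\tau$ be positive exactly on the $n$ selected balls. Equation (1) holds because these balls are private.

We next check regularity when $\alpha>0$. A ball private to $x$ has its center within $\alpha$ of $U_x$. A ball private to another element has its center farther than $\gamma+\alpha$ from $U_x$. The selected centers are therefore more than $\gamma\ge4\alpha$ apart.

Positive points lie in a selected ball. Let $z$ be negative, with nearest selected center $c$. If $\|z-c\|>2\alpha$, the $\alpha$-ball about $z$ is negative. Otherwise, center an $\alpha$-ball on the ray from $c$ through $z$, at distance $2\alpha+\eta$ from $c$. For small $\eta>0$ it contains $z$ and misses every selected ball.

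Finally, let $\Omega_I$ be the union of the lists belonging to block $I$. Balls private to different elements are disjoint. Hence $h_\tau$ on $\Omega_I$ depends only on $\tau|_I$, and each point of $\Omega_I$ is positive for at most $w$ values of $\tau|_I$. Shattering $t$ points of $\Omega_I$ thus requires $2^{t-1}\le w$. Points outside all the $\Omega_I$ are always negative, so summing over blocks gives the VC bound. ∎

**Proof of the lower bounds in Theorems 1 and 2.** We use the classical fact that agnostically learning all functions on $n\ge1$ points takes $\Omega((n+\log\frac1\delta)/\epsilon^2)$ samples (Anthony and Bartlett, 1999, Theorem 5.2). The two constant classifiers give the case $n=1$ for any $U$, which handles irredundance one.

Let $A$ be $v$-irredundant with $m\ge2$ elements. Put
$$n=\lfloor m/2\rfloor,\qquad b=\lceil n/v\rceil,\qquad M=2^{b-1},\qquad q=2^{m/v}-1.$$
Since $2(b-1)<m/v$, we have $M^2\le q+1$, so Lemmas 9 and 10 apply to any $2n$ elements of $A$. By (1), the map $(j,y)\mapsto(x_{j,y},-1)$ turns a proper tolerant learner for $\{h_\tau\}$ into an agnostic learner for all functions on $[n]$. It therefore needs $\Omega((m+\log\frac1\delta)/\epsilon^2)$ samples.

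If $\alpha=0$ or $m\ge6dv$, we may take $w=1$, and the class has VC dimension at most $v$. Take $m=\kappa_\alpha(v)$, or let $m\to\infty$ if this is infinite.

For the remaining claim, let $\lambda=\lfloor\log_2(4d+4)\rfloor$ and run the construction with $v'=\lfloor v/\lambda\rfloor$ and $w=2d+2$. The VC dimension is at most $v'\lambda\le v$, and Lemma 8 gives $\kappa_\alpha(v')\ge\kappa_\alpha(v)/(4\lambda)$. ∎

## 5. RERM on Regions of Bounded Irredundance

### 5.1 Tolerant shattering

**Definition 11.** Labeled points $z_1,\dots,z_n$ are **tolerantly shattered** by $\mathcal H$ if, for every $T\subseteq[n]$, some $h_T\in\mathcal H$ has $\ell_U(h_T,z_i)=1$ for $i\in T$ and $\ell_{U^\gamma}(h_T,z_i)=0$ for $i\notin T$.

The next lemma is the main step. A class can shatter regions through points that many of them share, and irredundance appears to say nothing about such points. We deal with them by requiring the hypotheses to be correct on a random half of the regions. Many of the other regions are then left with little room for an error.

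**Lemma 12.** *An $\alpha$-regular class of VC dimension at most $v$ tolerantly shatters at most $120\,\kappa_\alpha(v)$ points.*

*Proof.* Assume $\kappa=\kappa_\alpha(v)$ is finite, and put $q=2^{(\kappa+1)/v}-1$. At least half of a shattered set has a common label, which by symmetry we take to be $-1$. So let $(x_1,-1),\dots,(x_n,-1)$ be tolerantly shattered by hypotheses $h_T$. We show that $n\le60\kappa$.

*Step 1: a random split.* For $J\subseteq[n]$ and $i\in[n]$, let $\mathcal B_i(J)$ consist of the $\alpha$-balls that meet $U_{x_i}$ and miss $U^\gamma_{x_j}$ for all $j\in J\setminus\{i\}$. Call $i$ *heavy* if $\operatorname{cap}(\mathcal B_i(J))\ge q$, and *light* otherwise. The status of $i$ does not depend on whether $i\in J$. For uniformly random $J$, it follows that
$$\mathbb E\big[\#\{i\in J:i\text{ heavy}\}+\#\{i\notin J:i\text{ light}\}\big]=n/2.$$
The first count never exceeds $\kappa$, since $\kappa+1$ heavy members of $J$ would form a $v$-irredundant set. We may therefore fix $J$ so that the set $L$ of light indices outside $J$ has size $l\ge n/2-\kappa$. It remains to show $l\le29\kappa$, and we assume $l\ge1$.

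*Step 2: detecting errors with few points.* Let $i\in T\subseteq L$. By regularity, $h_T$ is positive on an $\alpha$-ball $B_{T,i}$ that meets $U_{x_i}$. This ball belongs to $\mathcal B_i(J)$, because $h_T$ is negative on $U^\gamma_{x_j}$ for all $j\in J$. It also lies in $U^\gamma_{x_i}$, because $2\alpha\le\gamma$.

For fixed $i\in L$, the balls $B_{T,i}$ form a finite nonempty family of capacity less than $q$. In particular $q>1$, which means $v\le\kappa$. Linear programming duality gives a finitely supported probability measure $\mu_i$ on their union with $\mu_i(B_{T,i})\ge1/q$ for every $T\ni i$.

Draw $t=\lceil3q\rceil$ points from each $\mu_i$. Let $\hat T$ be the set of $i\in L$ such that $h_T$ is positive on some point drawn from $\mu_i$. Since $\mu_i$ is supported in $U^\gamma_{x_i}$, we have $\hat T\subseteq T$. Each $i\in T$ is missed with probability at most $e^{-3}<1/20$.

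Fix a draw for which the average of $|T\setminus\hat T|$ over $T\subseteq L$ is at most $l/40$. At least half of the sets $T$ then satisfy $|T\setminus\hat T|\le l/20$.

*Step 3: counting.* Such a $T$ is determined by $T\setminus\hat T$ and the labels of $h_T$ on the $lt$ drawn points. There are at most $2^{l/2}$ subsets of $L$ of size at most $l/20$. If $l<v$ we are done. Otherwise Sauer's lemma gives
$$2^{l-1}\le2^{l/2}(elt/v)^v.$$
Put $u=l/v$. Using $t\le3\cdot2^{(\kappa+1)/v}$ and $\log_2u\le u/4+1.1$, we obtain
$$\frac u2\le1+\log_2(3eu)+\frac{\kappa+1}v\le\frac u4+5.2+\frac{\kappa+1}v.$$
Hence $l\le21v+4(\kappa+1)\le29\kappa$. ∎

### 5.2 Proofs of Theorems 1 and 2 and Corollary 3

We pass from shattering to generalization with the following bound, proved in Appendix A. For $\gamma=0$ it is classical uniform convergence.

**Proposition 13.** *Suppose $\mathcal H$ tolerantly shatters at most $k\ge1$ points. With probability at least $1-\delta$ over $S\sim\mathcal D^N$, every $h\in\mathcal H$ satisfies*
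$$\ell_U(h,\mathcal D)\le\ell_{U^\gamma}(h,S)+O\left(\sqrt{(k+\log\tfrac1\delta)/N}\right).$$

**Proof of the upper bounds in Theorems 1 and 2.** Fix $h^*$ whose $U^\gamma$-loss is within $\epsilon/3$ of the infimum, and let $\hat h$ be any output of RERM. Apply Lemma 12 and Proposition 13, together with Hoeffding's inequality for $h^*$. At the stated sample size, with probability at least $1-\delta$,
$$\ell_U(\hat h,\mathcal D)\le\ell_{U^\gamma}(\hat h,S)+\tfrac\epsilon3\le\ell_{U^\gamma}(h^*,S)+\tfrac\epsilon3\le\ell_{U^\gamma}(h^*,\mathcal D)+\tfrac{2\epsilon}3.\qquad∎$$

For $\alpha=0$ we used only the inclusion $U_x\subseteq U_x^\gamma$. Theorem 1 therefore holds on any domain and for any enlargement of the regions.

**Proof of Corollary 3.** Under (1), Lemma 8 gives $\kappa_\alpha(v)\le\max\{t,v\log_2(1+5^dt)\}$. This yields (2), which implies (3) and (4).

Suppose (1) fails. For every $n$ there are then $2n$ regions with as many disjoint private balls as we wish. Lemma 10 with $v=w=1$ and $b=n$ gives a class $\mathcal H_n$ whose members have pairwise disjoint positive sets. Properly learning it takes $\Omega(n/\epsilon^2)$ samples, so (4) fails.

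An $\alpha$-ball meets at most $3^d$ pairwise disjoint $\alpha$-balls. We can therefore choose the balls of $\mathcal H_n$ to avoid the finitely many used in $\mathcal H_1,\dots,\mathcal H_{n-1}$. The class $\bigcup_n\mathcal H_n$ is then $\alpha$-regular, with VC dimension at most one.

Given a sample size $N$, take $n=2N$ and let $\mathcal D$ be uniform on the examples $(x_{j,+1},-1)$ of $\mathcal H_n$. The optimal $U^\gamma$-loss is zero. Set $\tau_j=+1$ exactly for the indices seen in the sample. Then $h_\tau$ has zero empirical $U^\gamma$-loss, but $\ell_U(h_\tau,\mathcal D)\ge1/2$. Thus (3) fails. ∎

**The realizable case.** When some hypothesis has zero $U^\gamma$-loss, one might expect a rate of $\kappa_0(v)\log(1/\epsilon)/\epsilon$. In fact the logarithm multiplies only $v$. We prove this in Appendix B.

**Theorem 14.** *Over realizable distributions and classes of VC dimension at most $v$,*
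$$N_{\rm RERM}=O\left(\frac{\kappa_0(v)+v\log\frac1\epsilon+\log\frac1\delta}{\epsilon}\right).$$
*If for every $m$ some $m$ regions all have private points, then $N_{\rm prop}$ has a matching lower bound.*

## 6. Translates of a Fixed Region

We now let $U_x=x+K$. Write $Q$ for the capacity of the family of all $\alpha$-balls meeting $K$.

**Lemma 15.** *If $K$ lies in two halfspaces with different outer unit normals, and in particular if $K$ is bounded, then $\kappa_\alpha(v)=\lfloor v\log_2(1+Q)\rfloor$.*

*Proof.* The upper bound is immediate. Let $a\ne a'$ be the normals, let $P\subseteq K$ be bounded, and put $x_j=jt(a-a')$ for integers $j$. We have $\langle a,a-a'\rangle>0>\langle a',a-a'\rangle$. For large $t$, every $\alpha$-ball meeting $x_j+P$ therefore misses $U^\gamma_{x_i}$ for all $i\ne j$. The direction $a$ separates them when $i<j$, and $a'$ does so when $i>j$.

If $K$ is bounded, take $P=K$. Otherwise $P$ can meet arbitrarily many disjoint balls, and both sides are infinite. ∎

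For convex regions, this shows that bounded diameter is necessary apart from two degenerate cases.

**Corollary 16.** *Let $K$ be closed and convex, and neither a halfspace nor $\mathbb R^d$. RERM learns every VC class if and only if $K$ is a point. For $\alpha>0$, it learns every $\alpha$-regular VC class if and only if $K$ is bounded.*

*Proof.* The set $K$ is an intersection of halfspaces, not all with the same normal, so Lemma 15 applies. By Lemma 8, condition (1) of Corollary 3 is equivalent to $\kappa_\alpha(1)<\infty$, and hence to $Q<\infty$. This means that $K$ is finite when $\alpha=0$, and bounded when $\alpha>0$. ∎

In the two excluded cases the regions are nested and $\kappa_\alpha(v)=1$. We turn to norm balls.

**Lemma 17.** *Let $K$ be the $\ell_p$ ball of radius $r$, let $\rho$ be as in Theorem 4, and put $j=\lceil d\rho\rceil$. Then*
$$(1+\rho/3)^d\le Q\le\binom{2d+2j}{2j}.$$

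*Proof.* Let $B$ be the Euclidean unit ball. Draw many centers uniformly from $K+\alpha B$ and give their balls equal weights. The uniform law of large numbers for balls shows that $Q\ge\operatorname{vol}(K+\alpha B)/\operatorname{vol}(\alpha B)$. The set $K$ contains a cube of side $2rd^{-1/p}$, and $\operatorname{vol}(B)^{1/d}\le\sqrt{2\pi e/d}$. The Brunn–Minkowski inequality now gives the lower bound.

For the upper bound we use Maurey's sampling method (Pisier, 1981), followed by a greedy correction. Put $s=\alpha/\sqrt d$, and suppose the $\alpha$-ball about $c$ contains $z\in K$. Then $\|z\|_1\le rd^{1-1/p}\le js$, so $z/j$ is the mean of a random vector with values in $E=\{0,\pm se_1,\dots,\pm se_d\}$. The sum $W$ of $j$ independent copies satisfies
$$\mathbb E\|c-W\|^2=\|c-z\|^2+\mathbb E\|W-z\|^2\le\alpha^2+js^2.$$
Fix an outcome satisfying this bound.

While $\|c-W\|>\alpha$, some coordinate of $c-W$ exceeds $s$ in absolute value. Moving $W$ toward $c$ by $s$ in that coordinate reduces $\|c-W\|^2$ by more than $s^2$. After at most $j$ moves, $W$ lies in the ball. Thus the sums of $2j$ elements of $E$ pierce every $\alpha$-ball meeting $K$. There are at most $\binom{2d+2j}{2j}$ such sums, and Lemma 8 applies. ∎

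**Proof of Theorem 4.** We combine Lemmas 15 and 17 with
$$\ln\binom{2d+2j}{2j}\le2\min\{d\ln(e+ej/d),\ j\ln(e+ed/j)\}.$$
For $\rho\ge200$, this gives $\kappa_\alpha(v)=\Theta(vd\log\rho)$ and $\kappa_\alpha(v)\ge6dv$. For $1/d\le\rho\le200$, it places $\kappa_\alpha(v)$ between $\Omega(vd\rho)$ and $O(vd\rho\log(2d))$. Theorem 2 finishes both cases. ∎

## Appendix A. Proof of Proposition 13

A family $F\subseteq\{-1,+1,\star\}^N$ *shatters* a set of coordinates if it realizes every sign pattern there.

**Lemma 18.** *If $F$ is nonempty and shatters no set larger than $k\ge1$, then for uniform $\sigma\in\{\pm1\}^N$,*
$$\mathbb E\max_{f\in F}\#\{i:f_i=\sigma_i\}\le N/2+O(\sqrt{kN}).$$

*Proof.* The claim is trivial for bounded $N/k$. We may thus assume that $N/k$ is large, so that $s=\sqrt{\Lambda/N}$ is as small as needed, where $\Lambda=2k\ln^2(eN/k)$.

*Step 1: completions.* We follow Alon et al. (2021). Let $\operatorname{sh}(F')$ count the sets shattered by $F'$, and let $F'_{i,y}=\{f\in F':f_i=y\}$. A set shattered by both $F'_{i,+1}$ and $F'_{i,-1}$ is still shattered by $F'$ after adding $i$. Hence
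$$\operatorname{sh}(F'_{i,+1})+\operatorname{sh}(F'_{i,-1})\le\operatorname{sh}(F').$$

Given $f\in F$, start from $F'=F$ and scan the coordinates. At $i$, let $y$ maximize $\operatorname{sh}(F'_{i,y})$, with a fixed rule for ties. If $f_i=-y$, write $-y$, mark $i$, and replace $F'$ by $F'_{i,-y}$. Otherwise write $y$.

The result is a sign vector extending $f$, and it is determined by the marks. Each mark at least halves $\operatorname{sh}(F')$, which stays positive, so there are at most $k\log_2(eN/k)$ marks. The set $G$ of all these completions therefore has $\ln|G|\le\Lambda$.

*Step 2: the relevant completions.* For $g\in G$ and $R\subseteq[N]$, define
$$\phi(g,R)=\min_{f\in F}\#\{i\in R:f_i\ne g_i\}.$$
Let $\Delta(g)$ be its mean over uniform $R$, and put $G_0=\{g\in G:\Delta(g)\le2sN\}$.

The set $R_g=\{i:g_i=\sigma_i\}$ is uniform. By the bounded differences inequality, except with probability $2|G|e^{-2\Lambda}\le2k/N$, all $g\in G$ satisfy
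$$|R_g|\le N/2+sN\qquad\text{and}\qquad\Delta(g)\le\phi(g,R_g)+sN.$$
On this event, if $f$ agrees with $\sigma$ in at least $N/2$ places, its completion $g$ has $\phi(g,R_g)\le sN$ and so belongs to $G_0$. The expectation in the lemma is consequently at most
$$\frac N2+2k+\frac12\,\mathbb E\max_{g\in G_0}|\langle\sigma,g\rangle|,\tag{2}$$
where an empty maximum is zero.

*Step 3: packing.* Let $\sqrt s\le u\le1$, and take $M\ge2$ members of $G_0$ that differ pairwise in at least $uN$ places. Put $a=24\ln(M)/u$. Since $\ln M\le s^2N$, we have $a\le N/2$.

Let $I$ contain each coordinate independently with probability $a/N$. Generating $I$ by thinning a uniform $R$ shows that $\mathbb E\phi(g,I)\le(2a/N)\Delta(g)\le4sa$. By the Chernoff and Markov inequalities, each of the following fails with probability at most $1/4$:

- Every pair of the $M$ vectors differs on at least $ua/2$ elements of $I$.
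- $|I|\le4a$.
- The average of $\phi(g,I)$ over the $M$ vectors is at most $16sa$.

Fix $I$ satisfying all three. At least $M/2$ of the vectors agree with a member of $F$ on $I\setminus W$ for some $W\subseteq I$ of size at most $32sa$. Since $32sa<ua/2$, the set $W$ and the pattern on $I\setminus W$ identify the vector. Applying Sauer's lemma to the star-free restrictions of $F$ gives
$$\frac M2\le\left(\frac e{8s}\right)^{32sa}\big(e(1+4a/k)\big)^k.$$
The first factor is at most $\sqrt M$ for small $s$, because $u\ge\sqrt s$. Thus $x=\ln(M)/k$ satisfies $x/2\le\ln(2e)+\ln(1+96x/u)$, and so $\ln M=O(k\ln(e/u))$.

*Step 4: chaining.* Apply Dudley's entropy integral, using Step 3 for $u\ge\sqrt s$ and $\ln|G_0|\le\Lambda$ below that scale. We get
$$\mathbb E\max_{g\in G_0}|\langle\sigma,g\rangle|=O\big(\sqrt N(\sqrt k+s^{1/4}\sqrt\Lambda)\big).$$
Finally, $s^{1/4}\sqrt{\Lambda/k}=O((k/N)^{1/8}\ln^{5/4}(eN/k))=O(1)$. Substituting in (2) proves the lemma. ∎

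**Proof of Proposition 13.** Let $f_h(z)$ be $+1$ if $\ell_U(h,z)=1$, be $-1$ if $\ell_{U^\gamma}(h,z)=0$, and be $\star$ otherwise. Put $a_h(z,+1)=\ell_U(h,z)$ and $a_h(z,-1)=-\ell_{U^\gamma}(h,z)$, so that
$$a_h(z,y)=\mathbf 1[f_h(z)=y]-\mathbf 1[y=-1].$$
Let $\Phi=\sup_h(\ell_U(h,\mathcal D)-\ell_{U^\gamma}(h,S))$. Introduce an independent sample $(z_i')$ and swap each pair $z_i,z_i'$ at random. This gives
$$N\,\mathbb E\Phi\le\mathbb E\sup_h\sum_i\big(a_h(z_i',\sigma_i)+a_h(z_i,-\sigma_i)\big)\le2\left(\mathbb E\sup_h\#\{i:f_h(z_i)=\sigma_i\}-\frac N2\right).$$
By Lemma 18, $\mathbb E\Phi=O(\sqrt{k/N})$. Changing one example changes $\Phi$ by at most $1/N$, so the bounded differences inequality completes the proof. ∎

## Appendix B. Proof of Theorem 14

**Upper bound.** Let $\kappa=\kappa_0(v)<\infty$ and $q=2^{(\kappa+1)/v}-1$. For a sample $S$, define
$$W_S(x,y)=U_x\setminus\bigcup_{(x',y)\in S}U^\gamma_{x'}.$$
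Call $(x,y)$ *heavy for $S$* if $|W_S(x,y)|\ge q$. In any finite sequence, at most $\kappa$ terms of each label are heavy for the remaining terms.

Draw $Z_1,\dots,Z_{3N}$, and let $S_t$ be the first $t$ examples. Let $p_t$ be the probability that a fresh example is heavy for $S_t$. This is nonincreasing in $t$. Let $X$ count the $t\in(N,2N]$ for which $Z_t$ is heavy for $S_{t-1}$.

We read the sequence in both directions, as in Aden-Ali et al. (2023). Given the multiset $S_t$ and all later examples, time $t$ is counted with probability at most $2\kappa/N$. Hence $\mathbb E2^X\le e^{2\kappa}$. Given $S_{t-1}$, it is counted with probability $p_{t-1}$, so $2^{-X}\prod_{N<t\le2N}(1-p_{t-1}/2)^{-1}$ has mean one. Therefore
$$\mathbb E\big[2^{-X}\mathbf 1[p_{2N}>\epsilon/2]\big]\le e^{-\epsilon N/4}.$$
By Cauchy–Schwarz, $\Pr[p_{2N}>\epsilon/2]\le e^{\kappa-\epsilon N/8}$.

Now condition on $S=S_{2N}$. Let $\ell'(h,(x,y))$ indicate that $(x,y)$ is not heavy for $S$ and that $h\ne y$ somewhere on $W_S(x,y)$. Any output $\hat h$ of RERM has zero empirical $U^\gamma$-loss. It follows that $\hat h$ has zero $\ell'$-loss on the last $N$ examples, and that
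$$\ell_U(\hat h,\mathcal D)\le p_{2N}+\ell'(\hat h,\mathcal D).$$

By Sauer's lemma, the number of patterns of $\ell'$ on $2N$ examples is at most
$$\Pi=\big(e(1+2Nq/v)\big)^v\le2^{\kappa+1}\big(e(1+2N/v)\big)^v.$$
For $N\ge16/\epsilon$, the double sampling bound (Blumer et al., 1989) gives $\Pr[\ell'(\hat h,\mathcal D)>\epsilon/2]\le2\Pi\,2^{-\epsilon N/4}$. Both failure probabilities are at most $\delta/2$ at the stated sample size.

**Lower bound.** We obtain the three terms separately. Learning all functions on $n$ points in the realizable case takes $\Omega((n-1)/\epsilon)$ samples (Ehrenfeucht et al., 1989). The embedding of Section 4 therefore gives $\Omega(\kappa_0(v)/\epsilon)$ when $\kappa_0(v)\ge4$. Smaller values are absorbed by the next term.

That term comes from a coupon collector argument, as in Bousquet et al. (2020). Put $t=\lfloor1/(8\epsilon)\rfloor$. Take $v(t+1)$ regions with one chosen private point each, and split them into $v$ equal blocks. Let $\mathcal H$ consist of the classifiers whose positive set comprises one chosen point from each block. Its VC dimension is at most $v$.

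Hide a uniformly random region in each block, and let $\mathcal D$ be uniform on the other $vt$ regions, with label $-1$. This distribution is realizable. A hypothesis that misses the hidden region in a fraction $\beta$ of the blocks has loss $\beta/t$.

With at most $\frac12vt\log_2t$ samples, each support point is unseen with probability at least $1/t$. These events are pairwise negatively correlated. The number $Y$ of unseen support points in a block thus has $\mathbb EY\ge1$ and $\mathbb EY^2\le\mathbb EY+(\mathbb EY)^2$, so $\Pr[Y>0]\ge1/2$. Given the sample, the hidden region is uniform among the unseen regions of its block. Hence $\mathbb E\beta\ge1/4$. With probability at least $1/7$, we then have $\beta>1/8$ and loss greater than $\epsilon$.

For the last term, use a single block of three regions. Give the first mass $1-2\epsilon$, and give a random one of the other two mass $2\epsilon$. With $N$ samples, any proper learner fails with probability at least $\frac12(1-2\epsilon)^N$. This forces $N=\Omega(\log(1/\delta)/\epsilon)$. ∎
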